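# What Self-Prediction Cannot Ignore: The Structure of History Representations in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive representations predict rewards and their own next value. Their appeal is that they can ignore distractors that an observation model must track. This is well understood in Markov decision processes (MDPs), but not under partial observability. We determine the structure of the minimal self-predictive representation of any finite partially observable MDP (POMDP). Outside an algebraic exceptional set, it is a linear predictive state taken modulo a finite group. It can be smaller than the observation-predictive representation for only three reasons: erasure of memory, factorization of beliefs, and finite symmetry. We then show that sensor noise removes all three. For any invertible dynamics, any nonconstant reward and almost every sensor, *every self-predictive encoder determines the entire belief state, distractors included*. With positive transitions, this extends to small average loss, uniformly in the horizon. For recurrent encoders we obtain an explicit error bound, and with Gaussian noise on affinely independent means, predicting optimal values already forces observation prediction.

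## 1 Introduction

An agent with noisy observations must compress its history, and its designer must decide what the compression should preserve. One choice is to predict observations. This spends capacity on features that have no effect on reward. A popular alternative predicts only rewards or values and the next latent state (Gelada et al., 2019; Schwarzer et al., 2021; Subramanian et al., 2022).

Ni et al. (2024) organized these choices into a hierarchy for both states and histories. Observation-predictive encoders are self-predictive, and self-predictive encoders preserve optimal values. The converses can fail, and that gap is the reason to prefer self-prediction. Their *distraction hypothesis* says that the gap pays off, and they recommend self-prediction for noisy or distracting tasks. Their distractor experiments, however, are fully observed. How large is the gap for histories?

This paper describes **what** a self-predictive history encoder must retain and **when** that is everything. We first classify the minimal self-predictive representations of finite POMDPs, with no restriction on the form of the encoder (Section 3). We then prove that, for almost every sensor, self-prediction implies observation prediction (Section 4.1). The dynamics and reward are not perturbed in this result, so they may contain exact distractors. For recurrent encoders, we treat continuous observations and close the remaining level of the hierarchy (Section 4.2). We also show that self-prediction does not imply recurrence, and that requiring both can force an agent to model a distractor (Section 4.3). Section 5 gives recommendations and limitations. All proofs are in the appendix.

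## 2 Background

**POMDPs and beliefs.** There are $n$ hidden states and finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. The entry $M_{ao}(s,s')$ is the probability that action $a$ moves $s$ to $s'$ and emits $o$. Expected rewards are column vectors $r_a$. Beliefs are row vectors in the simplex $\Delta$, whose interior is $\Delta^\circ$.

For a **word** $u=a_1o_1\cdots a_ko_k$, put $M_u=M_{a_1o_1}\cdots M_{a_ko_k}$. The word is **possible** from $b$ if $bM_u\mathbf 1>0$, and its posterior is then $b\cdot u=bM_u/(bM_u\mathbf 1)$. A **history** $h$ consists of a prior, from a given set, and a possible word. Its belief is $b(h)$, and $h'=(h,a,o')$ is the next history.

**Conditions on encoders.** An encoder is any function $z=\phi(h)$. We use the terminology of Ni et al. (2024):

$$\mathbb E[r\mid h,a]\ \text{ is a function of }(\phi(h),a),\tag{RP}$$
$$\text{the law of }\phi(h')\text{ given }(h,a)\text{ is a function of }(\phi(h),a),\tag{ZP}$$
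$$\text{the law of }o'\text{ given }(h,a)\text{ is a function of }(\phi(h),a),\tag{OP}$$
$$\phi(h')\ \text{ is a function of }(\phi(h),a,o').\tag{Rec}$$

**1. $Q^*$-irrelevant encoders** determine the optimal values $Q^*(h,\cdot)$.

**2. Self-predictive encoders** satisfy RP and ZP. An encoder that is $Q^*$-irrelevant and satisfies ZP also satisfies RP (Ni et al., 2024, Theorem 2). Our exact results therefore cover end-to-end objectives too.

**3. Observation-predictive encoders** satisfy RP, OP and Rec. The minimal one records the functions in
$$W_O=\operatorname{span}\{\,b\mapsto bM_u\mathbf 1,\ \ b\mapsto bM_ur_a\,\}.$$
This is the predictive state with rewards (Littman et al., 2001; Baisero & Amato, 2021).

**The minimal self-predictive encoder.** For a function $F$ on $\Delta$, let
$$(P_aF)(b)=\sum_{o\text{ possible}}(bM_{ao}\mathbf 1)\,F(b\cdot ao).$$
A **test** is a function built from constants and the functions $b\mapsto br_a$ by sums, products and the operators $P_a$. Write $b\sim\tilde b$ if all tests agree at $b$ and $\tilde b$, and write $[b]$ for the class of $b$.

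The encoder $h\mapsto[b(h)]$ is self-predictive, and every self-predictive encoder determines it (Lemma 1). It is the coarsest bisimulation (Givan et al., 2003) of the belief MDP.

## 3 A Classification of Self-Predictive Representations

### 3.1 Three Ways to Compress a History

A **family** is a nonempty set of beliefs with a common support. A subset of a family is **closed** if it is cut out by polynomial equations. A family is **irreducible** if it is not the union of two proper closed subsets. The set $\Delta^\circ$ is irreducible. Every set of beliefs, including the set reachable from one prior, is a finite union of irreducible families.

Fix an irreducible family $B$. The **label** of a possible word $u$ is the map
$$\eta(u):\ b\mapsto[b\cdot u],\qquad b\in B.$$
The **label path** of $u=a_1o_1\cdots a_ko_k$ is $(a_1,\eta(a_1o_1),\dots,a_k,\eta(u))$. For a label path $y$, define
$$p_y(b)=\sum_u bM_u\mathbf 1,\qquad r_{y,a}(b)=\sum_u bM_ur_a,$$
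where both sums run over the words with label path $y$. Let $W_B$ be the span of these functions on $B$. It is a predictive state for a coarsened stream of observations.

Two notions govern how much coarsening is possible.

- A word is **erasing** if its label is constant. After such a word, the latent state no longer depends on the starting belief.
- The family $B$ **factors** if some identity $(bv_1)(bv_2)=(bv_3)(bv_4)$, with $v_i\in\mathbb R^n$, holds on $B$ but not on its linear span. The family $\Delta^\circ$ does not factor.

**Theorem 1 (Structure of the minimal self-predictive representation).** *Let $B$ be an irreducible family in a finite POMDP.*

*(a) There are a linear map $\ell:\mathbb R^n\to\mathbb R^J$ whose coordinates span $W_B$, a group $G$ of permutations of the $J$ coordinates, and a closed set $Z\subsetneq B$, such that for all $b\in B\setminus Z$ and $\tilde b\in B$,*
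$$b\sim\tilde b\iff \ell(\tilde b)\in G\,\ell(b).$$
*The implication from right to left holds for every $b\in B$.*

*(b) Suppose $B$ does not factor. Then $W_B$ is spanned by the constant $1$ and, for each non-erasing possible word $u$, action $a$ and class $z$, the functions*
$$bM_u\mathbf 1,\qquad bM_ur_a,\qquad \sum_{o:\ \eta(uao)\equiv z}bM_{uao}\mathbf 1 .$$
*In particular, if no word is erasing, then $W_B$ is all of $W_O$ restricted to $B$.*

Thus, unless beliefs factor, self-prediction retains the probability of every observation sequence until that sequence makes memory unnecessary. It retains these probabilities up to a finite symmetry. The theorem can be applied again to the components of $Z$, and this process ends after finitely many steps.

**Corollary 1 (Latent dimension).** *If every belief in $\Delta^\circ$ is allowed as a prior, a self-predictive encoder into $\mathbb R^d$ that is continuous in the prior has $d\ge\dim W_{\Delta^\circ}-1$.*

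Each of the three mechanisms occurs.

**Erasure.** In an MDP, every observation is erasing. Part (b) reduces to rewards and the probabilities of entering bisimulation classes. This is why state representations can discard distractors.

**Factorization.** Suppose a task state $x$ and a distractor $d$ have independent priors, dynamics and sensors, and reward depends only on $x$. Then $b(x,d)\,b(\tilde x,\tilde d)=b(x,\tilde d)\,b(\tilde x,d)$, and the marginal belief over $x$ is self-predictive.

**Symmetry.** Let observations be fair bits, and let the reward be $o_t\oplus o_{t-1}$. Complementing all bits changes the predictive state but preserves its self-predictive class.

### 3.2 How Does This Relate to Prior Work?

Li et al. (2006) established the hierarchy for states. Subramanian et al. (2022) proved that OP and Rec imply ZP, and Ni et al. (2024) extended the hierarchy to histories. Our results run in the opposite direction.

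Several lines of work characterize compressions whose form is fixed in advance. Poupart & Boutilier (2002) require a linear encoder. Wolfe (2010) studies abstractions of observations. The belief bisimulations of Castro et al. (2009) include observation probabilities in their definition, and Jansen et al. (2012) and Hermanns et al. (2014) describe relations of that kind by linear equations. In Theorem 1, both linearity and observation probabilities are conclusions.

Recent necessity theorems extract predictive models from agents that are competent on a rich family of tasks (Nayebi, 2026; arXiv:2612.45693). Here one nonconstant reward suffices. Lambrechts et al. (2022) found empirically that recurrent value networks acquire information about beliefs. Section 4.2 is related in spirit to nonlinear filtering, where recursively computing one conditional statistic can require a far larger state (Hazewinkel et al., 1983).

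## 4 On Self-Prediction under Sensor Noise

A **sensor** assigns an observation law $e_s(\cdot)$ to each hidden state. With transition matrices $T_a$, it gives $M_{ao}=T_aD_o$, where $D_o=\operatorname{diag}(e_s(o))$. Call the reward **nonconstant** if some $r_a$ is not a multiple of $\mathbf 1$.

### 4.1 Can a Self-Predictive Encoder Ignore a Distractor?

To treat trained encoders, we need an average loss. Let the latent space be a metric space. A latent model $(\hat R,\hat P)$ is **$L$-regular** if $|\hat R|\le L$ and both $\hat R(\cdot,a)$ and $z\mapsto\hat P(\cdot\mid z,a)$ are $L$-Lipschitz. Distributions are compared in Wasserstein distance $W_1$.

Let $\mu_\gamma$ be the law of the history after $t$ uniformly random actions from a prior $b_0$, where $t\ge0$ has probability $(1-\gamma)\gamma^t$. Define
$$\varepsilon=\mathbb E_{h\sim\mu_\gamma}\sum_a\Big[\,|b(h)r_a-\hat R(\phi(h),a)|+W_1\big(\mathrm{Law}(\phi(h')\mid h,a),\ \hat P(\cdot\mid\phi(h),a)\big)\Big].$$
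With the discrete metric, $W_1$ is total variation, and every model with bounded rewards is regular.

**Theorem 2 (ZP + RP imply OP under sensor noise).** *Fix invertible matrices $T_a$, a nonconstant reward, a prior $b_0\in\Delta^\circ$, and $|\mathcal O|\ge2$.*

*(a) For every sensor with positive entries, $W_{\Delta^\circ}=W_O$.*

*For Lebesgue-almost every sensor, the following also hold.*

*(b) Every belief outside a proper closed subset of $\Delta^\circ$ is equivalent to no other interior belief, and $\dim W_O=n$.*

*(c) Every self-predictive encoder determines $b(h)$ on all histories from $b_0$. In particular, it satisfies OP.*

*(d) Suppose also that the $T_a$ have positive entries. For all $L,\delta>0$ there is a constant $C$ with the following property. For every $\gamma\in[\frac12,1)$, every encoder and every $L$-regular latent model, some decoder $\hat b$ satisfies*
$$\mathbb E_{h\sim\mu_\gamma}\big\|b(h)-\hat b(\phi(h))\big\|_1\le\delta+C\varepsilon .$$

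Invertibility holds for every sampled continuous-time chain. Two observations suffice, however large $n$ is. The constant $C$ does not depend on the horizon $1/(1-\gamma)$ or on the size of the latent space.

For example, take a task with $k$ states and an independent distractor of any size, both with invertible dynamics. Let the reward be a nonconstant function of the task state. Under full observation, $k$ latent states suffice. Under almost every joint sensor, a self-predictive encoder determines the whole joint posterior, even when the prior is a product.

### 4.2 Do Recurrent Encoders Need an Auxiliary Loss to Represent Beliefs?

Recurrence is a standing assumption of Ni et al. (2024). With a rich enough sensor, it forces OP even without ZP. In this subsection the observation space is arbitrary, the $e_s$ are densities, and the $T_a$ need not be invertible. The predicted belief $\beta=b(h)T_a$ determines the law of the next observation.

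Fix one nonconstant reward vector $r$, and let $\bar e=\max_se_s$. Let $\kappa$ be the least eigenvalue of the $L^2$ Gram matrix of the functions
$$e_ie_j\,\bar e^{-3/2},\qquad i<j,\quad r_i\ne r_j.$$
Measure uncertainty about reward by $U(\beta)=\sum_{i,j}\beta_i\beta_j|r_i-r_j|$.

**Theorem 3 (Reward error bounds belief error).** *Let $\phi$ satisfy Rec, let $(h,a)$ have any distribution, and suppose $\kappa>0$. For any reward predictor $\hat R$, put $\varepsilon_R^2=\mathbb E\big(\hat R(\phi(h'))-b(h')r\big)^2$. Then $\hat\beta=\mathbb E[\beta\mid\phi(h),a]$ satisfies*
$$\mathbb E\big[U(\beta)\,\|\beta-\hat\beta\|_1\big]\le\frac{6n\,\varepsilon_R}{\sqrt\kappa}.$$

The constant $\kappa$ vanishes for fully observed states, and for separate task and distractor sensors. These cases match the first two mechanisms of Section 3.

A **Gaussian sensor** emits $o\sim\mathcal N(m(s),\sigma^2I)$ with $\sigma>0$. It has $\kappa>0$ whenever the sums $m(i)+m(j)$, $i<j$, are distinct. For these sensors we can go further.

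**Theorem 4 (Gaussian sensors).** *Let $\phi$ satisfy Rec, and let the sensor be Gaussian with any $\sigma>0$.*

*(a) Suppose the $n$ means are affinely independent, the reward is nonconstant and discounted, priors lie in $\Delta^\circ$, and no $T_a$ has a zero column. If $\phi$ is $Q^*$-irrelevant, then it is observation-predictive. The three abstractions therefore coincide.*

*(b) Let the hidden states form any standard Borel space, with $m$ and $r$ bounded and measurable. Suppose $m(s)+m(\tilde s)$ determines the unordered pair $\{s,\tilde s\}$. If $\phi$ satisfies RP, then $(\phi(h),a)$ determines $\beta$ whenever $r$ is not $\beta$-almost surely constant.*

### 4.3 Does Self-Prediction Imply Recurrence?

Proposition 6 of Ni et al. (2024) states that ZP implies Rec. Its proof adds $o'$ to a conditioning set, which need not preserve conditional independence. The implication is false, so Theorems 1 and 2 cannot use it.

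**Proposition 1 (ZP and Rec).**

*(a) Some finite POMDP has a self-predictive encoder with two values, while every recurrent self-predictive encoder for it has infinitely many values.*

*(b) In every finite POMDP, $[b(h)]$ is a function of a recurrent encoder that takes a bounded number of values on each class.*

## 5 Discussion

**Recommendations.**

1. **Examine the sensor as well as the dynamics.** A distractor's irrelevance to rewards and transitions does not let an encoder discard it. Look for observations that reveal the task state, or for a sensor that keeps the distractor separate.
2. **Apply the ZP loss to a read-out of the recurrent state.** By Proposition 1, a read-out needs only bounded extra memory. Imposing ZP on the whole recurrent state can force it to model distractors.
3. **Distinguish means from distributions.** In the example after Theorem 2, the marginal task belief predicts rewards and its own expected next value. It can therefore pass a test of means while failing ZP.

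**Limitations.** We study deterministic encoders and do not analyze gradient training. The constant in Theorem 2(d) is not explicit and may be very large for nearly noiseless or nearly separate sensors. Self-prediction can still compress usefully at moderate accuracy.

Non-recurrent encoders with continuous observations are not covered, and some restriction is needed there. In a steady-state Kalman filter with diagonal dynamics, each coordinate of the posterior mean satisfies ZP, because innovations are independent of the past.

**Conclusion.** Under partial observability, the exact advantage of self-prediction comes from erasure, factorization or symmetry. With invertible dynamics, almost every sensor removes all three, and an agent that predicts its rewards and its own latent distribution holds the full belief.

# Appendix

## A A Classification of Self-Predictive Representations

We use two elementary facts about an irreducible family $B$. A finite union of proper closed subsets is proper. A polynomial that vanishes outside a proper closed subset vanishes on all of $B$.

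### A.1 Results on Tests

A **face** is the set of all beliefs with a given support. The use of Hilbert's basis theorem below is standard in observability theory (Sontag, 1979).

**Lemma 1.** *(i) Every self-predictive encoder determines $[b(h)]$. (ii) Equivalent beliefs have the same rewards and the same laws of the next class. (iii) On a face, each function $b\mapsto F(b\cdot u)$, with $F$ a test and $u$ possible, is rational with a nonvanishing denominator. Finitely many tests define $\sim$ on that face.*

*Proof.* (i) Consider the functions $F$ for which $F(b(h))$ is a function of $\phi(h)$. They form an algebra. It contains the rewards by RP and is closed under each $P_a$ by ZP.

(ii) Rewards are tests. Let $b\sim\tilde b$. Their successors under $a$ lie in finitely many classes. Tests form a unital algebra that separates classes, so some test $F$ equals $1$ on a chosen one of these classes and $0$ on the others. Now use $P_aF(b)=P_aF(\tilde b)$.

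(iii) Whether $u$ is possible, and the support of $b\cdot u$, depend only on the support of $b$. Rationality follows by induction on the construction of $F$. Clear denominators in $F(b)=F(\tilde b)$ and apply Hilbert's basis theorem. ∎

By (ii), the classes form an MDP, with rewards $R(z,a)$ and transitions $P(\cdot\mid z,a)$.

### A.2 Results on Label Paths

Fix an irreducible family $B$. By Lemma 1(iii), two distinct labels agree only on a proper closed subset of $B$. Call $b$ **$k$-separating** if distinct labels of words of length at most $k$ take distinct values at $b$. The beliefs that are not $k$-separating form a proper closed subset.

We also need label paths that start after a possible word $u$. A possible continuation $w=a_1o_1\cdots a_ko_k$ has label path $y=(a_1,\eta(ua_1o_1),\dots,a_k,\eta(uw))$. Summing over the continuations with path $y$, put
$$p^u_y(b)=\sum_w bM_{uw}\mathbf 1>0,\qquad r^u_{y,a}(b)=\sum_w bM_{uw}r_a.$$
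These continuations share the class $z_y(b)=[b\cdot uw]$. Let $y(b)$ be the latent path obtained by evaluating each label at $b$.

For each such $w$,
$$(bM_{uw}\mathbf 1)\,P(\cdot\mid z_y(b),a)=\sum_o(bM_{uwao}\mathbf 1)\,\delta_{[b\cdot uwao]},$$
and $(bM_{uw}\mathbf 1)R(z_y(b),a)=bM_{uw}r_a$. Summing over $w$ gives
$$R(z_y(b),a)=\frac{r^u_{y,a}(b)}{p^u_y(b)},\qquad P(\cdot\mid z_y(b),a)=\sum_{y'}\frac{p^u_{y'}(b)}{p^u_y(b)}\,\delta_{z_{y'}(b)},\tag{1}$$
where $y'$ runs over the one-step extensions of $y$ with action $a$.

**Lemma 2.** *(i) For each test $F$ and path $y$, the function $F(z_y(b))$ is a polynomial in finitely many of the ratios in (1), over all paths. (ii) Starting at $[b\cdot u]$ with prescribed actions, the latent MDP follows a path $\xi$ with probability $\sum_{y:\,y(b)=\xi}p^u_y(b)/p^u_\emptyset(b)$.*

*Proof.* For (i), induct on $F$, simultaneously for all $y$, using (1). For (ii), Lemma 1(ii) shows that the classes of successive beliefs follow the latent MDP. Group the continuations by label path. ∎

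**Lemma 3 (Merged words have proportional likelihoods).** *Suppose $\eta(u)=\eta(\tilde u)$. Then $u$ and $\tilde u$ have the same label paths of continuations, and on $B$,*
$$\frac{p^u_y}{p^u_\emptyset}=\frac{p^{\tilde u}_y}{p^{\tilde u}_\emptyset},\qquad \frac{r^u_{y,a}}{p^u_\emptyset}=\frac{r^{\tilde u}_{y,a}}{p^{\tilde u}_\emptyset}.\tag{2}$$
*If $u$ is not erasing and $B$ does not factor, then $bM_u\mathbf 1$ and $bM_{\tilde u}\mathbf 1$ are positive constant multiples of each other on $B$.*

*Proof.* Take a path $y$ from $u$ and a $k$-separating belief $b$, where $k=\max(|u|,|\tilde u|)+|y|$. The latent path $y(b)$ has positive probability from $[b\cdot u]=[b\cdot\tilde u]$. It therefore comes from a label path starting at $\tilde u$, which must be $y$ by separation.

Each sum in Lemma 2(ii) then has one term. This gives the first identity at $b$, and multiplying by $R(z_y(b),a)$ gives the second. Both extend to $B$ by irreducibility.

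If every ratio in (2) were constant, Lemma 2(i) would make $u$ erasing. So some ratio is nonconstant, and we obtain
$$v\,p^{\tilde u}_\emptyset=\tilde v\,p^u_\emptyset\quad\text{on }B,$$
where $v,\tilde v$ are linear forms and $v$ is not a multiple of $p^u_\emptyset$. Since $B$ does not factor, this is a polynomial identity on its linear span. There the nonzero linear form $p^u_\emptyset$ is prime. It does not divide $v$, so it divides $p^{\tilde u}_\emptyset$. Both forms are positive on $B$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1(a).* Choose $k$ so that the functions $p_y,r_{y,a}$ with $|y|\le k$ span $W_B$, and let $\ell$ list them. Let $Z_0$ consist of the beliefs that are not $k$-separating.

**Equivalent beliefs differ by a permutation.** Let $b\notin Z_0$ and $\tilde b\sim b$. The map $y\mapsto y(b)$ is a bijection from label paths of length at most $k$ to positive-probability latent paths of length at most $k$ from $[b]$. The map $y\mapsto y(\tilde b)$ is onto the same finite set, so it is also a bijection.

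By Lemma 2(ii) and (1), both $\ell(b)$ and $\ell(\tilde b)$ list the probabilities of these latent paths and their products with the final rewards. Hence $\ell(\tilde b)=\tau\ell(b)$ for some coordinate permutation $\tau$.

**The group.** Let $X$ be the Zariski closure of $\ell(B)$ in $\mathbb R^J$. It is irreducible. Every $p_y$ and $r_{y,a}$, at any depth, is a linear function of $\ell$ on $B$. Lemma 2(i) therefore writes each test as
$$F(b)=N_F(\ell(b))/Q_F(\ell(b)),$$
where $N_F,Q_F$ are polynomials and $Q_F>0$ on $\ell(B)$.

Let $G$ consist of the coordinate permutations that preserve $X$ and fix every $N_F/Q_F$ as a rational function on $X$. This is a group. A permutation $\tau$ has finite order, so it belongs to $G$ exactly when every $x\in X$ satisfies
$$\tau x\in X,\qquad N_F(\tau x)Q_F(x)=N_F(x)Q_F(\tau x)\ \text{ for all }F.\tag{3}$$

For $\tau\notin G$, let $Z_\tau$ be the set of $b\in B$ for which $x=\ell(b)$ satisfies (3). It is closed. It is proper because $\ell(B)$ is Zariski dense in $X$. Put $Z=Z_0\cup\bigcup_{\tau\notin G}Z_\tau$.

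**Conclusion.** If $b\notin Z$ and $\tilde b\sim b$, the permutation found above satisfies (3) at $\ell(b)$, so it lies in $G$. Conversely, suppose $\ell(\tilde b)=\tau\ell(b)$ with $\tau\in G$. Both denominators in (3) are then positive, so all tests agree. ∎

*Proof of Theorem 1(b).* Suppose the last label of $y$ is nonconstant. For the empty path, this means the label of the empty word. By Lemma 3, the functions $bM_u\mathbf 1$, for words $u$ with path $y$, are positive multiples of $p_y$. By (2), the functions $bM_ur_a$ are the same multiples of $r_{y,a}$.

If $y'$ extends such a path by an action $a$ and a constant label $z$, then (2) likewise makes $\sum_{o:\eta(uao)\equiv z}bM_{uao}\mathbf 1$ a positive multiple of $p_{y'}$.

Now suppose the last label of $y$ is a constant $z$. Each next label takes values in the finite support of $P(\cdot\mid z,a)$. Its level sets are closed, so it is a constant $z'$. Equation (1) gives
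$$r_{y,a}=R(z,a)\,p_y,\qquad p_{y'}=P(z'\mid z,a)\,p_y.$$
Thus nothing after the first constant label adds to the span. ∎

*Proof of Corollary 1.* Here $X$ is an affine space of dimension $\dim W_{\Delta^\circ}-1$. Choose $b\notin Z$ such that $\ell(b)$ is fixed only by elements of $G$ that act trivially on $X$. Take a small disc through $b$, of dimension $\dim X$, on which $\ell$ is injective. By Theorem 1, no two of its points are equivalent. The encoder is therefore continuous and injective on the disc, and invariance of domain gives the bound. ∎

## B Self-Prediction under Sensor Noise

Throughout this section, the assumptions of Theorem 2 hold and sensors have positive entries. An invertible $T_a$ has no zero column. Hence $b\mapsto b\cdot u$ maps $\Delta^\circ$ into itself, and it is the restriction of a projective automorphism.

Call a sensor **independent** if, for all $o\ne\tilde o$, the numbers $\lambda_s=e_s(\tilde o)/e_s(o)$ satisfy no relation $\prod_s\lambda_s^{k_s}=1$ with $0\ne k\in\mathbb Z^n$. Each relation defines a null set, so almost every sensor is independent.

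**Lemma 4.** *For an independent sensor, a polynomial in the entries of a matrix that vanishes at every $M_u$ vanishes at every diagonal matrix.*

*Proof.* The Zariski closure $S$ of $\{M_u\}$ in $GL_n(\mathbb R)$ is a group (Goldsheid & Margulis, 1989). Indeed, it is a monoid, and for $g\in S$ the closed sets $S\supseteq gS\supseteq g^2S\supseteq\cdots$ stabilize. This gives $gS=S$.

So $S$ contains every power of $M_{ao}^{-1}M_{a\tilde o}=\operatorname{diag}(\lambda)$. Write the restriction of the polynomial to diagonal matrices as $\sum_\alpha c_\alpha t^\alpha$. Then $\sum_\alpha c_\alpha(\lambda^\alpha)^k=0$ for all $k\ge0$. The numbers $\lambda^\alpha$ are distinct, so every $c_\alpha$ is zero by the Vandermonde determinant. ∎

### B.1 Exact Recovery

*Proof of Theorem 2(a).* The image of $b\mapsto b\cdot u$ contains a Euclidean open set, on which some reward is nonconstant. So no word is erasing, and Theorem 1(b) applies. ∎

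*Proof of Theorem 2(b).* Let the sensor be independent. If $vM_u\mathbf 1=0$ for all $u$, Lemma 4 gives $v\operatorname{diag}(t)\mathbf 1=0$ for all $t$, so $v=0$. Hence the vectors $M_u\mathbf 1$ span $\mathbb R^n$.

Apply Theorem 1 to $\Delta^\circ$. The map $\ell$ is injective, and $X=\ell(\{b:b\mathbf 1=1\})$. Thus $G$ acts on row vectors through a finite group of matrices $g$ with $g\mathbf 1=\mathbf 1$ and $|\det g|=1$. Call $g$ **active** if the open set $V_g=\{b\in\Delta^\circ:bg\in\Delta^\circ\}$ is nonempty. On $V_g$ we have $b\sim bg$. It suffices to show that only the identity is active.

The labels $\eta(ao)$ are distinct for distinct $o$. Otherwise Lemma 3 and the invertibility of $T_a$ would make the $\lambda_s$ all equal, contradicting independence.

Fix an active $g$ and a pair $(a,o)$. Take a $1$-separating $b\in V_g$ with $b\cdot ao\notin Z$. Such beliefs form a nonempty Euclidean open set. The next-class law of $b$ has $|\mathcal O|$ atoms, and so does that of $bg$. Hence some $\tilde o$ satisfies
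$$(bg)\cdot a\tilde o\sim b\cdot ao,\qquad bgM_{a\tilde o}\mathbf 1=bM_{ao}\mathbf 1.$$
By Theorem 1, $(bg)\cdot a\tilde o=(b\cdot ao)g'$ for some active $g'$. Multiplying by the common probability gives $bgM_{a\tilde o}=bM_{ao}g'$.

There are finitely many choices of $(\tilde o,g')$, and finitely many proper subspaces cannot cover an open subset of $\Delta^\circ$. So one choice satisfies
$$gM_{a\tilde o}=M_{ao}g'.$$
Taking determinants gives $\det D_{\tilde o}=\det D_o$, and independence forces $\tilde o=o$.

By induction, every word $u$ satisfies $gM_u=M_ug_u$ for some active $g_u$. Therefore $gM_u\mathbf 1=M_u\mathbf 1$. These vectors span $\mathbb R^n$, so $g=I$. ∎

*Proof of Theorem 2(c).* **Weak sensors.** Number the observations $1,\dots,k$, and put $c_o=2^{o-1}/(2^k-1)$. Call a sensor weak if $|e_s(o)-c_o|<1/(2k(2^k-1))$ for all $s,o$.

The subset sums of $(c_o)$ are distinct multiples of $1/(2^k-1)$. For a weak sensor, the probability of a set of observations therefore identifies that set, whatever the belief. So if $b\sim\tilde b$, the same observations lead from $b$ and $\tilde b$ to each next class. By induction, $b\cdot u\sim\tilde b\cdot u$ for every word $u$.

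Suppose the sensor is also independent, and $b,\tilde b\in\Delta^\circ$. For a nonconstant reward vector $r$,
$$(bMr)(\tilde bM\mathbf 1)=(\tilde bMr)(bM\mathbf 1)$$
holds for all $M=M_u$. By Lemma 4 it holds for $M=\operatorname{diag}(t)$. The coefficient of $t_it_j$ gives
$$(r_i-r_j)(b_i\tilde b_j-b_j\tilde b_i)=0.$$
The graph joining $i$ and $j$ when $r_i\ne r_j$ is connected. Hence $\tilde b_i/b_i$ is constant, and $b=\tilde b$.

**Almost every sensor.** Fix words $u,\tilde u$, and regard tests as formal expressions. Each difference $F(b_0\cdot u)-F(b_0\cdot\tilde u)$ is a rational function of the sensor, defined on all positive sensors. So $b_0\cdot u\sim b_0\cdot\tilde u$ holds either on a null set or for every positive sensor.

In the second case, $b_0\cdot u=b_0\cdot\tilde u$ for all weak independent sensors. These have positive measure, so the equality holds identically. Discard the null sets arising from the countably many pairs of words. For every remaining sensor, equivalent reachable beliefs are equal, and Lemma 1(i) finishes the proof. ∎

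### B.2 Recovery from Small Average Loss

Now let the $T_a$ be positive, and fix an independent sensor for which (c) holds. Some compact set $\mathcal C\subset\Delta^\circ$ contains $b_0$ and every one-step posterior.

The next lemma shows that beliefs do not concentrate on the exceptional set in the long run. It adapts Furstenberg's (1963) maximum-mass argument.

**Lemma 5.** *A stationary law $\nu$ of the belief under uniformly random actions gives mass zero to every proper closed subset of $\Delta^\circ$.*

*Proof.* Work in real projective space, where each $M_{ao}$ is an automorphism. Suppose the claim fails. Let $d<n-1$ be the least dimension of an irreducible algebraic set of positive mass. Distinct irreducible sets $Y$ of dimension $d$ then intersect in null sets.

Put $\nu_s(Y)=\int_Yb_s\,d\nu(b)$, $\pi_s=\nu_s(\Delta)>0$, and $q(Y,s)=\nu_s(Y)/\pi_s$. Since $\sum_Yq(Y,s)\le1$, the function $q$ attains a positive maximum at finitely many pairs. Stationarity and Bayes' rule give
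$$q(Y,s')=\sum_{a,o,s}\frac{\pi_sM_{ao}(s,s')}{|\mathcal A|\,\pi_{s'}}\;q(YM_{ao}^{-1},s).$$
The weights are positive and sum to one. So if $(Y,s')$ is a maximizer, every $(YM_{ao}^{-1},s)$ is a maximizer too.

Each $M_{ao}$ therefore permutes the finitely many maximizing sets. Their union is a proper invariant algebraic set containing some $b\in\Delta^\circ$. A nonzero homogeneous polynomial vanishing on this union vanishes at every $bM_u$. By Lemma 4 it vanishes at every $b\operatorname{diag}(t)$, and hence on $\mathbb R^n$. This is a contradiction. ∎

*Proof of Theorem 2(d).* **Step 1: Inverting the tests.** Let $f$ be a finite vector of tests that defines $\sim$ on $\Delta^\circ$. By (b), it is injective outside a proper closed set $Z$. By the constant rank theorem, its derivative has rank $n-1$ somewhere.

Choose a polynomial $\Lambda$, not identically zero on $\Delta^\circ$, that vanishes on $Z$ and wherever this rank drops. On $\{\Lambda\ne0\}$, the map $f$ is an injective immersion. So every compact set $K\subset\Delta^\circ\cap\{\Lambda\ne0\}$ has a constant $C_K$ with
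$$\|b-\tilde b\|_1\le C_K\|f(b)-f(\tilde b)\|_1,\qquad b,\tilde b\in K.\tag{4}$$
By (c), inequality (4) also holds on every finite set of reachable beliefs.

**Step 2: Uniformity in the horizon.** Let $\nu_\gamma$ be the law of $b(h)$ under $\mu_\gamma$, and let $\bar P$ be the belief kernel under uniform actions. Then
$$\nu_\gamma=(1-\gamma)\delta_{b_0}+\gamma\nu_\gamma\bar P.$$
The updates are continuous on $\mathcal C$, so every weak limit as $\gamma\to1$ is stationary.

There are $\theta>0$ and $\gamma_0<1$ such that $\nu_\gamma(|\Lambda|<\theta)\le\delta/2$ for all $\gamma\ge\gamma_0$. Otherwise, compactness and the portmanteau theorem would give a stationary law with mass at least $\delta/2$ on $\{\Lambda=0\}$, contradicting Lemma 5.

For $\gamma\ge\gamma_0$, take $K=\mathcal C\cap\{|\Lambda|\ge\theta\}$. For $\gamma<\gamma_0$, let $K$ consist of the beliefs reachable within $t_0$ steps, where $\gamma_0^{t_0}\le\delta/2$. In both cases $\nu_\gamma(K)\ge1-\delta/2$. Only two sets occur, so (4) holds with a constant independent of $\gamma$.

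**Step 3: Reading tests from the encoder.** For each test $F$, define $\hat F$ on the latent space by the same expression, using $\hat R$ and $\hat P$. By induction, its supremum and Lipschitz constant are bounded in terms of $F$ and $L$. We claim that
$$\mathbb E_{\mu_\gamma}\big|F(b(h))-\hat F(\phi(h))\big|\le C_F\,\varepsilon,\tag{5}$$
with $C_F$ independent of $\gamma$, the encoder and the $L$-regular model.

This holds for constants and rewards, and it passes to sums and products by boundedness. For $P_aF$, the error at $h$ is at most
$$\mathbb E\big[\,|F(b(h'))-\hat F(\phi(h'))|\ \big|\ h,a\big]+\operatorname{Lip}(\hat F)\,W_1\big(\mathrm{Law}(\phi(h')\mid h,a),\hat P(\cdot\mid\phi(h),a)\big).$$
When $h\sim\mu_\gamma$ and $a$ is fixed, the law of $h'$ is at most $(|\mathcal A|/\gamma)\mu_\gamma\le2|\mathcal A|\mu_\gamma$. This proves (5).

**Step 4: The decoder.** Let $\hat b(z)$ minimize $\|f(b)-\hat f(z)\|_1$ over $b\in K$. If $b(h)\in K$, then (4) bounds the decoding error by $2C_K\|f(b(h))-\hat f(\phi(h))\|_1$. Otherwise the error is at most $2$. Take expectations and apply (5). ∎

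## C Recurrent Encoders

### C.1 Proof of Theorem 3

For beliefs $\beta,\tilde\beta$, write $\omega_{ij}=\beta_i\tilde\beta_j-\beta_j\tilde\beta_i$ and $c_{ij}=(r_i-r_j)\omega_{ij}$.

**Lemma 6.** $U(\beta)\,\|\beta-\tilde\beta\|_1\le4\sum_{i<j}|c_{ij}|$.

*Proof.* For a set $S$ of states, put $q=\beta(S)$ and $I=\sum_{i\in S,\,k\notin S}|\omega_{ik}|$. Taking absolute values in $\beta_k\omega_{ij}=\beta_i\omega_{kj}+\beta_j\omega_{ik}$ and summing gives
$$(1-q)\sum_{i,j\in S}|\omega_{ij}|\le2qI,\qquad q\sum_{i,j\notin S}|\omega_{ij}|\le2(1-q)I.$$
Since $\beta_i-\tilde\beta_i=\sum_j\omega_{ij}$,
$$q(1-q)\|\beta-\tilde\beta\|_1\le2I\big(q^2+q(1-q)+(1-q)^2\big)\le2I.$$
Take $S=\{r>t\}$ and integrate over $t$. The integral of $q(1-q)$ is $U(\beta)/2$, and that of $I$ is $\sum_{i<j}|c_{ij}|$. ∎

*Proof of Theorem 3.* Draw $\tilde h$ as a conditionally independent copy of $h$ given $(\phi(h),a)$, and put $\tilde\beta=b(\tilde h)T_a$. Let
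$$p=\sum_i\beta_ie_i,\qquad \rho=\frac1p\sum_ir_i\beta_ie_i$$
be the observation density and the posterior expected reward. Define $\tilde p,\tilde\rho$ in the same way. Then
$$N:=p\tilde p\,(\rho-\tilde\rho)=\sum_{i<j}c_{ij}e_ie_j,\tag{6}$$
where the right side vanishes wherever $p\tilde p=0$.

By Rec, both histories produce the same prediction $g(o)$ after observation $o$. Since $p\tilde p(p+\tilde p)\le2\bar e^3$,
$$\frac{N^2}{\bar e^3}\le\frac{2p\tilde p}{p+\tilde p}(\rho-\tilde\rho)^2\le2p(\rho-g)^2+2\tilde p(\tilde\rho-g)^2.$$
Integrating and taking expectations gives $\kappa\,\mathbb E\sum_{i<j}c_{ij}^2\le4\varepsilon_R^2$. Lemma 6 and Cauchy–Schwarz now give
$$\mathbb E\big[U(\beta)\|\beta-\tilde\beta\|_1\big]\le4\cdot\frac n{\sqrt2}\cdot\frac{2\varepsilon_R}{\sqrt\kappa}\le\frac{6n\varepsilon_R}{\sqrt\kappa}.$$
Finally, $\mathbb E[\tilde\beta\mid h,a]=\hat\beta$, so Jensen's inequality finishes the proof. ∎

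### C.2 Proof of Theorem 4

Let $\phi(h)=\phi(\tilde h)$, and let $\beta,\tilde\beta$ be the predicted beliefs under an action $a$. By Rec, the two encodings also agree after every observation.

*Proof of (a).* Both $\beta$ and $\tilde\beta$ are interior. Put $\lambda_s=\tilde\beta_s/\beta_s$, and let $\Psi(x)$ be the normalization of $(x_s\lambda_s)_s$. If an observation takes $\beta$ to the posterior $x$, it takes $\tilde\beta$ to $\Psi(x)$. Since the means are affinely independent, $x$ ranges over all of $\Delta^\circ$. Hence
$$Q^*(x,\cdot)=Q^*(\Psi^k(x),\cdot)\qquad\text{for all }x\in\Delta^\circ,\ k\in\mathbb Z.$$

Suppose $\beta\ne\tilde\beta$. Then the sets $S_+$ and $S_-$ where $\lambda$ is largest and smallest are disjoint. Each $Q^*(\cdot,a)$ is continuous on $\Delta$, being a supremum of uniformly bounded linear functions. Letting $k\to\pm\infty$ gives
$$Q^*\big(x(\cdot\mid S_+),\cdot\big)=Q^*(x,\cdot)=Q^*\big(x(\cdot\mid S_-),\cdot\big).$$
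The two conditional laws can be varied independently, so $Q^*$ does not depend on the belief. The Bellman equation then makes every reward vector constant, a contradiction.

Thus $\beta=\tilde\beta$, and OP holds. OP and Rec give ZP, and Theorem 2 of Ni et al. (2024) gives RP. ∎

*Proof of (b).* Define the symmetric signed measure
$$dc(s,\tilde s)=\big(r(s)-r(\tilde s)\big)\,d(\beta\otimes\tilde\beta-\tilde\beta\otimes\beta).$$
As in (6), RP gives $\iint e_s(o)e_{\tilde s}(o)\,dc=0$ for every $o$.

Up to a positive factor depending only on $o$, the integrand is $w(s,\tilde s)\exp\big(\langle o,m(s)+m(\tilde s)\rangle/\sigma^2\big)$, where $w$ is positive and symmetric. By uniqueness of Laplace transforms, the image of $w\,dc$ under $m(s)+m(\tilde s)$ is zero. This map is injective on unordered pairs. By the Lusin–Souslin theorem, every symmetric Borel set is therefore the preimage of a Borel set. A symmetric measure that vanishes on symmetric sets is zero, so $c=0$.

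Choose $S=\{r>t\}$ with $0<\beta(S)<1$. Then
$$\beta(E)\tilde\beta(E')=\tilde\beta(E)\beta(E')\qquad\text{for }E\subseteq S,\ E'\subseteq S^c.$$
Taking $E=S$ and $E'=S^c$ gives $\tilde\beta(S)=\beta(S)$. Varying each set in turn then gives $\tilde\beta=\beta$. ∎

### C.3 Proof of Proposition 1

*Proof of (a).* There is one action. A hidden fair bit $\theta$ is drawn once. The distractor bits $d_t$ are copies of $\theta$, each flipped independently with probability $1/3$. The rewards $x_t$ are independent fair bits. Start with $d_0=x_0=0$, and let
$$o_t=(d_t,\ x_t\oplus d_{t-1}).$$
This is a POMDP with the eight hidden states $(\theta,d_t,x_t)$.

The last two observations determine $x_t$, and $x_{t+1}$ is independent of the history. So $\phi(h_t)=x_t$ is self-predictive.

Now let $\phi$ satisfy Rec, RP and ZP. The observation $(0,0)$ is possible after every history, and the reward that follows it equals $d_t$. By Rec and RP, $d_t$ is therefore a function of $\phi(h_t)$. By ZP, so is $\mathbb P(d_{t+1}=1\mid h_t)$. This probability is strictly increasing in the number of observed distractor ones minus the number of zeros, so it takes infinitely many values. ∎

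*Proof of (b).* Encode $b$ by its support and the classes $[b\cdot u]$ for all possible words $u$. This encoder satisfies Rec and determines $[b]$.

By Lemma 1(iii) and Hilbert's basis theorem, finitely many words determine the encoding on each face. Given $[b]$, the class $[b\cdot u]$ is one of the at most $|\mathcal O|^{|u|}$ classes reachable in the latent MDP under the actions of $u$. There are finitely many faces, so the number of encodings on each class is bounded. ∎
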